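# Q-learning at the Optimal Rate in All Finite Average Reward Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Q-learning for finite zero-sum stochastic games with average reward, assuming only that every state-action-action triplet is played infinitely often. We give a model-free algorithm that extrapolates discounted Q-values to discount rate zero. In every game its value estimate converges almost surely and obeys a central limit theorem at rate $N^{-1/2}$, where $N$ counts sweeps through the triplets. For almost every game the limiting covariance is optimal. The Q-vector converges whenever the optimality equation has a solution. The same run yields a policy that is $N^{-1/2+o(1)}$-optimal in all sufficiently long plays, even if no stationary policy is nearly optimal. In contrast, relative Q-learning has no positive convergence exponent common to all games.

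## 1 Introduction

Q-learning [WD92] solves a Markov Decision Process (MDP) from samples without estimating its transition law. It was extended to discounted zero-sum Stochastic Games (SGs) in [Lit94], and its average reward version for MDPs was analyzed in [ABB01]. Mannor [Man04] joined these two lines. His main theorem states that relative Q-learning converges almost surely in an average reward SG under two conditions: some state is recurrent under all stationary policies, and every triplet is played a positive fraction of the time. No rate is given. In this paper we remove the first condition, weaken the second to infinitely many plays, and obtain the optimal asymptotic rate.

For MDPs, convergence has since been extended to weakly communicating models [WYS24] and, through a hierarchical decomposition, to multichain models [YH26]. In the weakly communicating case, synchronous relative Q-learning has mean squared residual $O(1/n)$ if its learning rate is tuned to the instance [KCSB26]. For games, regret bounds are available under diameter or span conditions [WHL17, CGG23]. The closest Q-learning result that we know of is due to Lee [Lee26]. Assuming that the optimality equation is solvable, it bounds the residual and the duality gap of a synchronous algorithm by $\tilde O(n^{-1/3})$. These rate and regret bounds hold in finite time, whereas ours are asymptotic.

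General games raise three difficulties. First, the value may depend on the initial state, and the optimality equation may have no solution. Second, the value at discount rate $\lambda$ may differ from the average reward value by $\lambda^{1/M}$, where $M$ can be arbitrarily large. Third, stationary policies may all be far from optimal, as in the Big Match [BF68], so no single Q-vector supplies a good greedy policy. Solan's continuity theorem [Sol03] implies that the rate $N^{-1/2}$ can be attained for the value by storing an empirical transition law and solving the resulting average reward game exactly. We show that Q-learning updates on a fixed number of Q-sized tables suffice. For almost every game the two estimates agree to first order.

The idea is to learn at several discount rates, all of order $N^{-o(1)}$, and to cancel the bias by Richardson extrapolation in a root of $\lambda$. This uses the Puiseux expansion of Bewley and Kohlberg [BK76]. The first order effect of the noise turns out to be bounded uniformly in $\lambda$, so nothing is lost as $\lambda\to0$.

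Several ingredients have precedents. Sequences of discounted problems are used for average reward Q-learning in [JWL+26], and expansions in the discount factor are used for policy evaluation in [TRMV21]. Iterate averaging is from [PJ92], and it was combined with regularization for discounted MDPs in [LYL+23]. Our policy uses the counter of Mertens and Neyman [MN81] and the monomial families of [OB14, FM13]. What we add there is that these objects can be learned from noisy Q-vectors.

Section 2 describes the model. Section 3 gives the algorithm and the main theorem, and Section 4 constructs the policy. Section 5 shows that the rate is optimal and that relative Q-learning does not attain it. Section 6 concludes. The two convergence proofs are in the appendix.

## 2 Model and Preliminaries

This section fixes the model, states our only standing assumption, and collects the known results that we use.

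### 2.1 Model

The game has finite sets $\mathcal S,\mathcal A,\mathcal B$ of states and actions, of sizes $S,A,B$. Player P1 maximizes and P2 minimizes. We write $i=(s,a,b)$ for a triplet and $\mathcal I$ for the set of triplets.

At time $n$ a triplet $i_n=(s_n,a_n,b_n)$ is played. P1 observes it, together with a reward $r_n$ and a successor state $s_n'$. Given the past and $i_n=i$, the pair $(r_n,s_n')$ has an unknown law $\nu_i$. Under $\nu_i$ the reward has mean $r(i)$ and finite variance, and the successor has law $P(\cdot|i)$. In ordinary play $s_{n+1}=s'_n$. During learning we also permit restarts, so that games with absorbing states can be explored.

A policy maps histories to mixed actions, and $\bar r_n$ denotes the average of the first $n$ rewards. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $e$ for a vector of ones. We regard $P$ as a linear map from $\mathbb R^{\mathcal S}$ to $\mathbb R^{\mathcal I}$, and put $\theta=(r,P)$.

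### 2.2 An Exploration Assumption

**Assumption 1 (Infinitely many plays).** *With probability 1, every triplet is played infinitely often.*

The order of play may depend on the whole history, and relative frequencies may tend to zero. We cut time into consecutive *sweeps*. A sweep ends as soon as every triplet has occurred in it. The first sample of each triplet in a sweep is *retained*, and the other samples are ignored.

Rates are expressed in sweeps. With a simulator, one sweep is one synchronous iteration. If the triplets form an irreducible Markov chain, the number of sweeps grows linearly with time.

### 2.3 Stochastic Games and Semialgebraic Functions – Background

Let $v_\lambda\in\mathbb R^{\mathcal S}$ be the value for the payoff $\lambda\sum_{n\ge1}(1-\lambda)^{n-1}r_n$. The limit $v=\lim_{\lambda\to0}v_\lambda$ exists [BK76]. It is the average reward value: for every $\varepsilon>0$, each player has a policy that guarantees $v$ up to $\varepsilon$ in all sufficiently long games [MN81].

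For $Q\in\mathbb R^{\mathcal I}$, let $FQ(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. The *optimality equation*, in the unknowns $Q$ and $\bar v\in\mathbb R$, is
$$Q+\bar ve=r+PFQ.\tag{2.1}$$
A state $s^*$ is *recurrent* if it is reached almost surely from every state under every pair of stationary policies. If such a state exists, (2.1) has a solution, and $Q$ is unique up to a multiple of $e$ ([Pat97]; see [Man04, Section 2.3]). We fix a triplet $i_0$ and write $\langle Q\rangle=Q-Q(i_0)e$.

We need three facts from real algebraic geometry [BCR98, Ney03].

1. A function defined by a first order formula in real polynomial inequalities is semialgebraic.
2. A bounded semialgebraic function $\varphi$ on $(0,1/2]$ has a Puiseux expansion. That is, there are an integer $M\ge1$, a radius $\kappa\in(0,1)$, and a function $\Phi$ holomorphic near the disc $|z|\le\kappa$, such that $\varphi(\lambda)=\Phi(\lambda^{1/M})$ for $\lambda^{1/M}\le\kappa$.
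3. A semialgebraic function on an open set is $C^2$ on an open subset of full measure.

## 3 Extrapolated Q-learning

We first smooth the minimax operator. For an $A\times B$ matrix $\Gamma$ and $0<\lambda\le1/2$, let
$$\operatorname{val}_\lambda\Gamma=\max_{x\in\Delta(\mathcal A)}\min_{y\in\Delta(\mathcal B)}\Big(x^\top\Gamma y-\frac\lambda2|x|^2+\frac\lambda2|y|^2\Big).\tag{3.2}$$
The objective is strongly concave in $x$ and strongly convex in $y$, so it has a unique saddle point. Put $F_\lambda Q(s)=\operatorname{val}_\lambda Q(s,\cdot,\cdot)$.

A *run* with parameters $(\lambda,L,\ell)$ starts from $Q=0$ and lasts $L^5+\ell$ sweeps. At the start of each sweep it computes $V=F_\lambda Q$, which stays fixed during that sweep. Each retained sample triggers the update
$$Q(i_n)\leftarrow Q(i_n)+L^{-4}\big(r_n+(1-\lambda)V(s'_n)-Q(i_n)\big).\tag{3.3}$$
The output of the run is the average of the tables held at the starts of its last $\ell$ sweeps.

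The algorithm works in epochs $k=2,3,\dots$. In epoch $k$, let $m$ be the largest factorial not exceeding $k^{1/8}$, and set
$$L=\lceil2^{\sqrt k}\rceil,\qquad J=\lceil k^{1/4}\rceil,\qquad\lambda_j=k^{-2mj},\qquad w_j=\prod_{1\le l\le J,\ l\ne j}\frac1{1-k^{2(l-j)}}.\tag{3.4}$$
For $j=1,\dots,J$ in turn, perform a run with parameters $(\lambda_j,L,\ell_j)$, where $\ell_j=L^6$ for $j<J$ and $\ell_J=k^2L^6$. Call its output $\bar Q_j$. The estimates of the epoch are
$$\tilde v_k=\sum_jw_j\lambda_jF_{\lambda_j}\bar Q_j,\qquad\tilde Q_k=\sum_jw_j\langle\bar Q_j\rangle .$$
Let $D_k$ be the number of sweeps in epoch $k$, and let $N_k=D_2+\dots+D_k$. After epoch $k$ the algorithm reports
$$\hat v_k=\frac1{N_k}\sum_{l=2}^kD_l\tilde v_l,\qquad\hat Q_k=\frac1{N_k}\sum_{l=2}^kD_l\tilde Q_l.\tag{3.5}$$

The last run of an epoch receives almost all of the samples and almost all of the weight. The short runs serve to cancel its bias. All sums can be accumulated online, so $O(SAB)$ numbers are stored. No parameter depends on the game. Since $D_{k+1}/D_k\to1$, we have $N_{k+1}/N_k\to1$, so the rates below also hold between the ends of epochs.

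To state the result, let $\hat\theta_k=(\hat r_k,\hat P_k)$ be the empirical model formed from the retained samples of the first $N_k$ sweeps. The algorithm never computes $\hat P_k$. Let $\Sigma$ be the covariance of the empirical model formed from one independent sample of each triplet. The proof of the following theorem is in Appendix A.1.

**Theorem 1.** *Consider any finite zero-sum SG, and let Assumption 1 hold.*

*(i) There is a linear map $G$, depending only on $\theta$, such that with probability 1*
$$\hat v_k-v=G(\hat\theta_k-\theta)+o(N_k^{-1/2}).\tag{3.6}$$
*Consequently, $\sqrt{N_k}(\hat v_k-v)$ converges in law to $\mathcal N(0,G\Sigma G^\top)$, and almost surely $\|\hat v_k-v\|=O\big(\sqrt{\ln\ln N_k/N_k}\big)$.*

*(ii) If (2.1) is solvable, it has a deterministic solution $Q^*$ such that almost surely $\|\hat Q_k-Q^*\|\le N_k^{-1/2+o(1)}$.*

*(iii) If there is a recurrent state, all conclusions of (i) also hold for $\hat Q_k-Q^*$, with another linear map in place of $G$.*

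The hypotheses of [Man04, Theorem 1] imply those of (iii). In that case $Q^*$ is the optimal Q-vector of that paper, up to the choice of additive constant.

## 4 Learning a Uniformly Near-Optimal Policy

We now extract a policy from the runs of epoch $k$. Let $X_j(s,\cdot)$ be P1's part of the saddle point in (3.2) for the matrix $\bar Q_j(s,\cdot,\cdot)$ and the parameter $\lambda_j$. For each $(s,a)$ we fit a monomial $\hat c\lambda^{\hat\alpha}$ to these probabilities.

If $X_1(s,a)<1/L$, set $\hat c(s,a)=\hat\alpha(s,a)=0$. Otherwise, let $\hat\alpha(s,a)$ be a multiple of $1/m$ nearest to $\ln X_1(s,a)/\ln\lambda_1$, and set
$$\hat c(s,a)=\max\Big\{0,\ \sum_jw_j\lambda_j^{-\hat\alpha(s,a)}X_j(s,a)\Big\}.\tag{4.7}$$
Let $p_\lambda(s,\cdot)$ be the mixed action proportional to $\hat c(s,\cdot)\lambda^{\hat\alpha(s,\cdot)}$, or the uniform one if $\hat c(s,\cdot)=0$. This family is defined at arbitrarily small discount rates, including rates at which nothing was learned.

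Put $\varepsilon_k=L^{-3}\exp(k^{2/5})$ and $\beta(u)=1/(u\ln^2u)$. The policy $\sigma^k$ keeps a counter, initially $u_1=\exp(1/\varepsilon_k)$. At stage $n$ it plays $p_{\beta(u_n)}(s_n,\cdot)$ and then sets
$$u_{n+1}=\max\{u_1,\ u_n+\hat r_k(i_n)-\hat v_k(s_{n+1})+\varepsilon_k\}.\tag{4.8}$$
Thus P1 becomes more patient while the rewards keep up with the estimated value. The policy is specified by $O(SAB)$ numbers.

In the next theorem, proved in Appendix A.2, the expectation refers to a new play of the true game, with the learning data held fixed.

**Theorem 2.** *Consider any finite zero-sum SG, and let Assumption 1 hold. With probability 1, for every sufficiently large $k$ there is a horizon $n_0$ such that*
$$\mathbb E_{s,\sigma^k,\sigma_2}[\bar r_n]\ge v(s)-4\varepsilon_k$$
*for all $n\ge n_0$, all initial states $s$, and all policies $\sigma_2$ of P2. Moreover, $\varepsilon_k=N_k^{-1/2+o(1)}$.*

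The symmetric construction gives a policy for P2.

## 5 The Rate of Convergence

We first compare $\hat v_k$ with estimators that may use unlimited memory and computation. Fix the supports of the laws $P(\cdot|i)$, and let $\Theta$ be the set of models with these supports. It is open in its affine hull, on which we use Lebesgue measure. Write $v(\theta)$ for the value of the model $\theta$.

**Theorem 3.** *For every choice of supports and almost every $\theta\in\Theta$, the map $G$ of Theorem 1 is the derivative $v'(\theta)$. For these $\theta$, under Assumption 1, almost surely*
$$\hat v_k-v(\hat\theta_k)=o(N_k^{-1/2}).$$

*Proof.* We use the notation of Appendix A.1. By Lemma 1 and the implicit function theorem, $\theta\mapsto\lambda V_\lambda$ is $C^1$ on $\Theta$, with derivative $G_\lambda$. As $\lambda\to0$, we have $\lambda V_\lambda\to v$ and $G_\lambda\to G$ pointwise. Both families are locally bounded in $\theta$, uniformly in $\lambda$; for $G_\lambda$ this is Corollary 1. By dominated convergence, $G$ is the weak derivative of $v$.

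The function $v$ is a limit of a semialgebraic family, so it is semialgebraic. It is therefore $C^2$ on an open set of full measure, and $G=v'$ almost everywhere on that set. At such a point, $\hat\theta_k\in\Theta$ eventually, and
$$v(\hat\theta_k)=v(\theta)+G(\hat\theta_k-\theta)+O(\ln\ln N_k/N_k)$$
almost surely. Comparing with (3.6) finishes the proof. $\square$

Suppose, for example, that the rewards are Gaussian with known positive variances and independent of the successors. A sweep is then one observation from a regular exponential family with mean parameter $\theta$. The almost everywhere convolution theorem [vdV98, Theorem 8.9] applies to any estimator of $v$ from $N$ such observations whose error, scaled by $\sqrt N$, has a limit law at every $\theta$. It says that for almost every $\theta$ this law is the convolution of $\mathcal N(0,v'\Sigma v'^\top)$ with some probability measure. Our estimator has the Gaussian factor alone. In this sense both its rate and its covariance are optimal.

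We next explain why we changed the algorithm. Relative Q-learning [Man04] uses a reference function $f$ and the update
$$Q(i)\leftarrow Q(i)+\gamma_n\big(r_n+FQ(s'_n)-f(Q)-Q(i)\big).\tag{5.9}$$
Its estimate of the value is $f(Q_n)$. The examples below adapt the Purgatory game, which is known to be slow for value iteration [HIM14].

**Theorem 4.** *Let $A=B\ge2$, and run (5.9) from $Q_0=0$ with any learning rates in $(0,1]$.*

*(i) There is a deterministic two-state game in which (2.1) is solvable and, for $f(Q)=Q(2,1,1)$ and any order of updates, $Q_n$ is at distance at least $\frac12(1+2^An)^{-1/(A-1)}$ from every solution.*

*(ii) There is a deterministic three-state game in which, for $f(Q)=Q(1,1,2)$, synchronous updates and $\sum_n\gamma_n=\infty$, the bound $f(Q_n)-v(1)=O(n^{-q})$ fails for every $q>1/A$.*

*Proof.* Let $\Gamma(u)$ have entries $u$, $1$, $0$ for $a<b$, $a=b$, $a>b$, respectively. Take $u\in[0,1]$ and $d=1-u$. The mixed actions $x_a\propto d^{a-1}$ and $y_b\propto d^{A-b}$ are equalizing, which gives
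$$\operatorname{val}\Gamma(u)=u+d\phi(d),\qquad\phi(d)=\frac{d^{A-1}}{1+d+\dots+d^{A-1}}\le\min\{d^{A-1},\tfrac12\}.\tag{5.10}$$
The last row shows that $\operatorname{val}\Gamma(u)\ge0$ for every real $u$. Hence the least solution of $u=\operatorname{val}\Gamma(u)$ is $1$.

(i) State 2 is absorbing with reward 0. In state 1 the reward is $\mathbf 1_{\{a=b\}}$. The game stays in state 1 if $a<b$ and otherwise moves to state 2. Up to a constant, the solutions of (2.1) vanish at state 2 and equal $\Gamma(u)$ at state 1, where $u=\operatorname{val}\Gamma(u)$. So solutions exist, and each satisfies $Q(1,1,2)-Q(2,1,1)\ge1$.

The iterates vanish at state 2. By monotonicity, $Q_n(1,\cdot,\cdot)\le\Gamma(1-d_n)$, where $d_0=1$ and $d_{n+1}=d_n(1-\phi(d_n))$. Convexity gives $(1-\phi)^{1-A}\le1+2^A\phi$ for $0\le\phi\le1/2$. Thus $d_{n+1}^{1-A}\le d_n^{1-A}+2^A$, and (i) follows.

(ii) Change the game so that $a=b$ leads to a third state, absorbing with reward 1. Then $v_\lambda(1)=\operatorname{val}\Gamma((1-\lambda)v_\lambda(1))$, so $v(1)=1$.

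Put $t_n=\sum_{j<n}\gamma_j$. The table $Q_n+\sum_{j<n}\gamma_jf(Q_j)e$ follows (5.9) without the term $f$. By induction, for $n\ge1$ it equals $0$ at state 2, $t_n$ at state 3, and $t_n\Gamma(h_n/t_n)$ at state 1, where
$$h_n=f(Q_n)+\sum_{j<n}\gamma_jf(Q_j)\in[0,t_n].$$
With $d_n=1-h_n/t_n$, formula (5.10) gives $h_{n+1}\le h_n+\gamma_nt_nd_n^A$.

Suppose the bound holds for some $q\in(1/A,1)$. Since $t_{j+1}\le j+1$,
$$t_nd_n=O\Big(1+\sum_{j<n}\gamma_jt_{j+1}^{-q}\Big)=O(t_n^{1-q}).$$
Then $d_n\to0$ and $t_nd_n^A\to0$. The second limit implies $h_n=o(t_n)$, that is, $d_n\to1$. This is a contradiction. $\square$

## 6 Concluding Remarks

We have shown that Q-learning needs neither a recurrent state nor comparable update frequencies to learn the value and a near-optimal policy of an average reward SG. Some questions remain.

First, our rates are asymptotic for each fixed game. No rate can be uniform over all games, because the value can jump when a transition probability becomes positive. Finite time bounds in terms of explicit parameters of the game would nevertheless be useful, as would a practical replacement for the schedule (3.4), which was chosen for the proof.

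Second, the clock counts sweeps, and an opponent can make sweeps long. The optimality statement of Section 5 concerns the retained samples. We do not know how much a learner with $O(SAB)$ memory can gain from the discarded ones.

Third, we do not know whether the factor $N^{o(1)}$ in Theorems 1(ii) and 2 can be removed.

## A Appendix

We analyze the value and Q-vector estimates first, and then the policy. Throughout, $0<\lambda\le1/2$, and $C$ denotes constants that depend only on the game.

In epoch $k$ write $\Lambda=1/\lambda_J$. From (3.4),
$$k^2\le\Lambda\le\exp(4k^{3/8}\ln k),\qquad k^2L^6\le D_k\le(k^2+2J)L^6,\qquad D_k\le N_k\le3k^3L^6.$$
It follows that, for every fixed $q$,
$$\Lambda^q=L^{o(1)},\qquad\Lambda^qL^{-3}=o(\varepsilon_k),\qquad\varepsilon_k=N_k^{-1/2+o(1)}.\tag{A.11}$$

### A.1 Proof of Theorem 1

We begin with the synchronous case. Here sweep $t$ supplies a sample $(r_t(i),s'_t(i))$ with law $\nu_i$ for each $i$, and all these samples are independent. The asynchronous case is reduced to this one at the end.

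Define the sampling error $\xi_t=(\xi_t^r,\xi_t^P)$ by
$$\xi^r_t(i)=r_t(i)-r(i),\qquad\xi^P_t(s'|i)=\mathbf 1_{\{s'_t(i)=s'\}}-P(s'|i).$$
The $\xi_t$ are i.i.d., with mean zero and covariance $\Sigma$, and $\hat\theta_k-\theta=N_k^{-1}\sum_{t\le N_k}\xi_t$. They lie in the linear space $\Xi$ of pairs $\xi$ for which each $\xi^P(\cdot|i)$ sums to zero and vanishes outside the support of $P(\cdot|i)$.

**Lemma 1.** *The map $\operatorname{val}_\lambda$ is non-expansive in the maximum norm, commutes with adding constants, and differs from $\operatorname{val}$ by at most $\lambda/2$. If $(x,y)$ and $(x',y')$ are the saddle points for $\Gamma$ and $\Gamma+H$, then*
$$|x'-x|+|y'-y|\le C\|H\|/\lambda,\qquad\big|\operatorname{val}_\lambda(\Gamma+H)-\operatorname{val}_\lambda\Gamma-x^\top Hy\big|\le C\|H\|^2/\lambda.$$

*Proof.* The first sentence follows directly from (3.2). The optimality conditions at $(x,y)$ give
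$$(x'-x)^\top(\Gamma y-\lambda x)\le0\le(y'-y)^\top(\Gamma^\top x+\lambda y).$$
Combine them with the corresponding conditions at $(x',y')$. The terms in $\Gamma$ cancel, leaving
$$\lambda\big(|x'-x|^2+|y'-y|^2\big)\le(x'-x)^\top Hy'-x'^\top H(y'-y).$$
This proves the first bound. The saddle inequalities give
$$x^\top Hy'\le\operatorname{val}_\lambda(\Gamma+H)-\operatorname{val}_\lambda\Gamma\le x'^\top Hy,$$
and the second bound follows from the first. $\square$

The map $Q\mapsto r+(1-\lambda)PF_\lambda Q$ is a $(1-\lambda)$-contraction. Let $Q_\lambda$ be its fixed point, let $V_\lambda=F_\lambda Q_\lambda$, and let $(x_\lambda,y_\lambda)$ be the stationary policies formed by the saddle points at $Q_\lambda$. All of these are semialgebraic in $\lambda$.

Comparison with the unregularized Shapley equation gives $\|V_\lambda-v_\lambda/\lambda\|\le1/2$. Hence $\lambda V_\lambda\to v$, and $\|Q_\lambda\|+\|V_\lambda\|\le C/\lambda$.

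Define linear maps
$$\Pi_\lambda Q(s)=x_\lambda(s,\cdot)^\top Q(s,\cdot,\cdot)\,y_\lambda(s,\cdot),\qquad K_\lambda=I-(1-\lambda)P\Pi_\lambda,\qquad Z_\lambda\xi=\xi^r+(1-\lambda)\xi^PV_\lambda,$$
where $Z_\lambda$ acts on $\Xi$. Then $\|K_\lambda^{-1}\|\le1/\lambda$ and $\|Z_\lambda\|\le C/\lambda$.

The next lemma linearizes one run. Its first step is the noise subtraction argument used in [Wai19], and its second step follows [PJ92].

**Lemma 2.** *Consider a run with $L\ge2$, $\ell\ge L^6$ and $\lambda L\ge2\ln L$. Let $\bar Q$ be its output, and let $\bar\xi$ be the average sampling error in its last $\ell$ sweeps. Then*
$$\mathbb E\|\bar Q-Q_\lambda\|^2\le C\lambda^{-4}L^{-4},\qquad\mathbb E\|\bar Q-Q_\lambda-K_\lambda^{-1}Z_\lambda\bar\xi\|\le C\lambda^{-6}L^{-4}.$$

*Proof.* Number the sweeps from the start of the run, and let $Q_t$ be the table after $t$ sweeps. Put $\gamma=L^{-4}$ and $\Delta_t=Q_t-Q_\lambda$. By (3.3),
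$$\Delta_{t+1}=(1-\gamma)\Delta_t+\gamma(Z_\lambda\xi_{t+1}+\eta_{t+1}),$$
where $\eta_{t+1}(i)=(1-\lambda)(F_\lambda Q_t-V_\lambda)(s'_{t+1}(i))$. Note that $\|\eta_{t+1}\|\le(1-\lambda)\|\Delta_t\|$.

Let $W_0=0$ and $W_{t+1}=(1-\gamma)W_t+\gamma Z_\lambda\xi_{t+1}$. Independence gives $\mathbb E\|W_t\|^2\le C\gamma\lambda^{-2}$. Also,
$$\|\Delta_{t+1}-W_{t+1}\|\le(1-\gamma\lambda)\|\Delta_t-W_t\|+\gamma\|W_t\|.$$
By Minkowski's inequality, for $t\ge L^5$,
$$(\mathbb E\|\Delta_t\|^2)^{1/2}\le C\lambda^{-1}\exp(-\lambda L)+C\lambda^{-2}\sqrt\gamma\le C\lambda^{-2}L^{-2}.\tag{A.12}$$
Averaging proves the first claim.

Let $\eta'_{t+1}$ be $\eta_{t+1}$ minus its conditional mean given the first $t$ sweeps. That mean is $(1-\lambda)P(F_\lambda Q_t-V_\lambda)$. By Lemma 1,
$$K_\lambda\Delta_t=Z_\lambda\xi_{t+1}+\eta'_{t+1}+R_t+\gamma^{-1}(\Delta_t-\Delta_{t+1}),\qquad\|R_t\|\le C\|\Delta_t\|^2/\lambda.$$
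Average this identity over $L^5\le t<L^5+\ell$, and apply (A.12) to the last three terms.

- The martingale differences $\eta'_{t+1}$ contribute expected norm at most $C\lambda^{-2}L^{-2}\ell^{-1/2}\le C\lambda^{-2}L^{-5}$.
- The remainders $R_t$ contribute at most $C\lambda^{-5}L^{-4}$.
- The telescoping term contributes at most $C\lambda^{-2}L^{-2}/(\gamma\ell)\le C\lambda^{-2}L^{-4}$.

Multiplying by $K_\lambda^{-1}$ proves the second claim. $\square$

By (A.11), the lemma applies to all runs of all late epochs. Since $\mathbb E\|\bar\xi\|\le CL^{-3}$, it gives $\mathbb E\|\bar Q_j-Q_{\lambda_j}\|\le C\Lambda^6L^{-3}$. Moreover, $\sum_kJ/\Lambda<\infty$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $k$,
$$\max_j\|\bar Q_j-Q_{\lambda_j}\|\le\Lambda^7L^{-3}.\tag{A.13}$$

We now turn to the extrapolation.

**Lemma 3.** *We have $w_J=1+O(k^{-2})$ and $\max_{j<J}|w_j|=O(k^{-2})$. In particular, $\sum_j|w_j|$ is bounded. If $\varphi$ is bounded and semialgebraic, then*
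$$\sum_jw_j\varphi(\lambda_j)=\varphi(0+)+O(L^{-4}),\qquad\varphi(\lambda_J)=\varphi(0+)+O(k^{-2}).$$

*Proof.* In (3.4), the factors with $l<j$ have product $1+O(k^{-2})$, uniformly in $j$. Each factor with $l>j$ has modulus at most 1, and the factor with $l=j+1$ has modulus $1/(k^2-1)$. This proves the claims about the weights.

Take $M,\kappa,\Phi$ from the Puiseux expansion of $\varphi$. For large $k$, $M$ divides $m$. Then $\lambda_J^{1/M}\le k^{-2}$, which gives the last claim. Also, $\Phi_k(z)=\Phi(z^{m/M})$ is holomorphic near $|z|\le\kappa$ and bounded on that disc uniformly in $k$.

Put $z_j=k^{-2j}$. For large $k$ we have $z_j\le\kappa/2$ and $\varphi(\lambda_j)=\Phi_k(z_j)$. Moreover, $w_j=\prod_{l\ne j}z_l/(z_l-z_j)$. By the residue theorem,
$$\Phi_k(0)-\sum_jw_j\Phi_k(z_j)=\frac1{2\pi\sqrt{-1}}\oint_{|z|=\kappa}\Phi_k(z)\prod_{j=1}^J\frac{z_j}{z_j-z}\,\frac{dz}z .$$
The right side is $O\big((2/\kappa)^Jk^{-J(J+1)}\big)=O(k^{-\sqrt k})=O(L^{-4})$. $\square$

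The next lemma is the reason that the noise does not grow as $\lambda\to0$. It is a differential counterpart of the perturbation bound in [Sol03], and we prove it by counting excursions.

Fix a stationary pair and a reward vector $\rho\in\mathbb R^{\mathcal I}$. Counting stages from 0, put
$$V(s)=\mathbb E_s\sum_{t\ge0}(1-\lambda)^t\rho(i_t),\qquad\mu(s,i)=\lambda\,\mathbb E_s\sum_{t\ge0}(1-\lambda)^t\mathbf 1_{\{i_t=i\}}.$$
Thus $\mu(s,\cdot)$ is a probability vector. Let $\tau_s=\inf\{t\ge0:s_t=s\}$, and let $h(s',s)=\mathbb E_{s'}\sum_{t<\tau_s}(1-\lambda)^t$.

**Lemma 4.** *For all states $s,s'$, we have $|V(s')-V(s)|\le2\|\rho\|\,h(s',s)$. For every initial state $s_0$,*
$$\sum_{i=(s,a,b)}\ \sum_{s'}\mu(s_0,i)(1-\lambda)P(s'|i)\,|V(s')-V(s)|\le2S\|\rho\|.$$

*Proof.* Use the strong Markov property and the identity $1-(1-\lambda)^\tau=\lambda\sum_{t<\tau}(1-\lambda)^t$, which also holds for $\tau=\infty$. They give
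$$V(s')-V(s)=\mathbb E_{s'}\sum_{t<\tau_s}(1-\lambda)^t\big(\rho(i_t)-\lambda V(s)\big).$$
Since $\lambda\|V\|\le\|\rho\|$, the first claim follows.

Fix $s$, and let $t^+$ be the first visit to $s$ after time $t$. By the Markov property,
$$\sum_{a,b,s'}\mu(s_0,(s,a,b))(1-\lambda)P(s'|s,a,b)\,h(s',s)=\lambda\,\mathbb E_{s_0}\sum_{t:\,s_t=s}\ \sum_{t<t'<t^+}(1-\lambda)^{t'}.$$
The intervals $(t,t^+)$ are disjoint, so this is at most 1. Apply the first claim and sum over $s$. $\square$

**Corollary 1.** *Let $G_\lambda=\lambda\Pi_\lambda K_\lambda^{-1}Z_\lambda$, and let $p_{\min}$ be the least positive transition probability. Then $\|G_\lambda\|\le1+2S(\|r\|+1)/p_{\min}$. Consequently, $G=\lim_{\lambda\to0}G_\lambda$ exists.*

*Proof.* Use the pair $(x_\lambda,y_\lambda)$ and the reward
$$\rho(s,a,b)=r(s,a,b)-\tfrac\lambda2|x_\lambda(s,\cdot)|^2+\tfrac\lambda2|y_\lambda(s,\cdot)|^2.$$
Then $V=V_\lambda$ and $\|\rho\|\le\|r\|+1$. Expand $K_\lambda^{-1}$ as a geometric series. Since each $\xi^P(\cdot|i)$ sums to zero,
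$$G_\lambda\xi(s_0)=\sum_{i=(s,a,b)}\mu(s_0,i)\Big(\xi^r(i)+(1-\lambda)\sum_{s'}\xi^P(s'|i)\big(V_\lambda(s')-V_\lambda(s)\big)\Big).$$
For $\xi\in\Xi$ we have $|\xi^P(s'|i)|\le\|\xi\|P(s'|i)/p_{\min}$, so Lemma 4 gives the bound. The limit exists because $G_\lambda$ is bounded and semialgebraic. $\square$

We combine these facts in a form that covers both $\hat v_k$ and $\hat Q_k$.

**Lemma 5.** *Let $\Psi_\lambda$ be maps from $\mathbb R^{\mathcal I}$ to a fixed Euclidean space, and let $\Psi'_\lambda$ be uniformly bounded linear maps such that, for all $Q$,*
$$\|\Psi_\lambda(Q)-\Psi_\lambda(Q_\lambda)-\Psi'_\lambda(Q-Q_\lambda)\|\le C\|Q-Q_\lambda\|^2.$$
*Suppose that $\Psi_\lambda(Q_\lambda)$ and $H_\lambda=\Psi'_\lambda K_\lambda^{-1}Z_\lambda$ are bounded and semialgebraic in $\lambda$, with limits $\psi$ and $H$. Put $\tilde\psi_k=\sum_jw_j\Psi_{\lambda_j}(\bar Q_j)$. Then, almost surely,*
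$$\frac1{N_k}\sum_{l=2}^kD_l\tilde\psi_l=\psi+H(\hat\theta_k-\theta)+o(N_k^{-1/2}).$$

*Proof.* Finitely many epochs contribute $O(1/N_k)$, so we may ignore the early ones. By Lemmas 2 and 3,
$$\tilde\psi_k=\psi+\sum_jw_jH_{\lambda_j}\bar\xi_j+R_k,\qquad\mathbb E\|R_k\|\le C\Lambda^6L^{-4}.$$
Therefore $D_k\mathbb E\|R_k\|/\sqrt{N_k}\le Ck\Lambda^6/L$, which is summable. By Kronecker's lemma, $\sum_{l\le k}D_lR_l=o(\sqrt{N_k})$ almost surely.

It remains to treat
$$U_k=D_k\sum_jw_jH_{\lambda_j}\bar\xi_j-H\sum_{t\text{ in epoch }k}\xi_t.$$
This is a linear combination, with deterministic coefficients, of the $\xi_t$ of epoch $k$. On the last $k^2L^6$ sweeps the coefficient is
$$\frac{D_k}{k^2L^6}\,w_JH_{\lambda_J}-H=O(1/k),$$
by Lemma 3. There are at most $2JL^6$ other sweeps. Their coefficients are bounded, because $D_k|w_j|/L^6$ is bounded for $j<J$. Hence
$$\mathbb E|U_k|^2\le C(D_kk^{-2}+JL^6)\le CD_kk^{-7/4}.$$
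The $U_k$ are independent and centered, and $\sum_k\mathbb E|U_k|^2/N_k<\infty$. Thus $\sum_kU_k/\sqrt{N_k}$ converges almost surely. Kronecker's lemma gives $\sum_{l\le k}U_l=o(\sqrt{N_k})$, as required. $\square$

**Theorem 5.** *The conclusions of Theorem 1 hold in the synchronous case.*

*Proof.* (i) Apply Lemma 5 with $\Psi_\lambda=\lambda F_\lambda$ and $\Psi'_\lambda=\lambda\Pi_\lambda$. Its hypotheses follow from Lemma 1 and Corollary 1, and it gives (3.6). The other claims follow from the central limit theorem and the law of the iterated logarithm for the $\xi_t$.

(ii) Let $(Q^\circ,\bar v)$ solve (2.1), and put $Q'=Q^\circ+(\bar v/\lambda)e$. Then
$$r+(1-\lambda)PF_\lambda Q'-Q'=(1-\lambda)PF_\lambda Q^\circ-PFQ^\circ=O(\lambda).$$
By contraction, $\|Q_\lambda-Q'\|\le C$. Thus $\lambda Q_\lambda(i_0)\to\bar v$. Also, $\langle Q_\lambda\rangle$ is bounded and semialgebraic, so it has a limit $Q^*$. Letting $\lambda\to0$ in
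$$\langle Q_\lambda\rangle+\lambda Q_\lambda(i_0)e=r+(1-\lambda)PF_\lambda\langle Q_\lambda\rangle$$
shows that $Q^*$ solves (2.1).

By (A.13), Lemma 3 and (A.11), almost surely $\|\tilde Q_k-Q^*\|=o(\varepsilon_k)$. Since $D_l\varepsilon_l\le3D_k\varepsilon_k$ for $l\le k$, averaging gives $\|\hat Q_k-Q^*\|=O(k\varepsilon_k)$, and $k\varepsilon_k=N_k^{-1/2+o(1)}$.

(iii) Apply Lemma 5 with $\Psi_\lambda=\Psi'_\lambda=\langle\cdot\rangle$. By (ii), we need only check that $\xi\mapsto\langle K_\lambda^{-1}Z_\lambda\xi\rangle$ is bounded uniformly in $\lambda$.

The differences $V_\lambda(s)-V_\lambda(s')$ are bounded because $\langle Q_\lambda\rangle$ is bounded. Hence $Z_\lambda$ is bounded on $\Xi$. Next, for any $\rho$,
$$K_\lambda^{-1}\rho=\rho+(1-\lambda)PV,$$
where $V$ is the discounted total of the reward $\rho$ under $(x_\lambda,y_\lambda)$. The expected hitting time of the recurrent state $s^*$ is finite and continuous on the compact set of stationary pairs, so it is bounded. Lemma 4 now gives $|V(s)-V(s^*)|\le C\|\rho\|$. Therefore $\|\langle K_\lambda^{-1}\rho\rangle\|\le C\|\rho\|$. $\square$

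**Proof of Theorem 1:** Because $V$ is fixed during a sweep, the outputs depend only on the retained samples and not on their order within a sweep. It suffices to show that these samples have the joint law assumed in the synchronous case.

Give the label $(t,i)$ to the retained sample of triplet $i$ in sweep $t$. Whether the sample at time $n$ receives a label, and which one, is determined before $(r_n,s_n')$ is drawn. Choose finitely many labels, and for each a bounded measurable function $\varphi_{t,i}$ with $\int\varphi_{t,i}\,d\nu_i=1$.

Evaluate each function at its sample, and take the product over the chosen labels that have been used by time $n$. This is a bounded martingale with initial value 1. By Assumption 1 every label is eventually used, so the full product has expectation 1. Taking normalized indicator functions shows that the retained samples are independent, with laws $\nu_i$. Theorem 5 therefore applies. $\square$

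### A.2 Proof of Theorem 2

Let $M$ be a common Puiseux denominator for the coordinates of $x_\lambda$. If $x_\lambda(s,a)$ vanishes for all small $\lambda$, put $c(s,a)=\alpha(s,a)=0$. Otherwise,
$$x_\lambda(s,a)=c(s,a)\lambda^{\alpha(s,a)}(1+o(1)),$$
where $c(s,a)>0$ and $M\alpha(s,a)$ is a nonnegative integer. At each state, the coefficients with $\alpha(s,a)=0$ sum to 1. We first show that these leading terms are learned.

**Lemma 6.** *Almost surely, for all large $k$, $\hat\alpha=\alpha$ and $\hat c$ has the same support as $c$. Moreover, $\|\hat c-c\|=o(\varepsilon_k)$.*

*Proof.* By (A.13) and Lemma 1, $\max_j\|X_j-x_{\lambda_j}\|\le C\Lambda^8L^{-3}$ for large $k$. Fix $(s,a)$ and omit it from the notation. If $c=0$, then eventually $X_1<1/L$, so $\hat c=\hat\alpha=0$.

Suppose $c>0$. Since $\lambda_1^\alpha\ge\Lambda^{-\alpha}=L^{-o(1)}$, we have $X_1=c\lambda_1^\alpha(1+o(1))$, which eventually exceeds $1/L$. As $\ln\lambda_1=-2m\ln k$,
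$$m\,\frac{\ln X_1}{\ln\lambda_1}=m\alpha+O(1/\ln k).$$
For large $k$, $m\alpha$ is an integer, so rounding gives $\hat\alpha=\alpha$. Apply Lemma 3 to the bounded semialgebraic function $\lambda^{-\alpha}x_\lambda$. It gives $|\hat c-c|=O(\Lambda^{8+\alpha}L^{-3})$, which is $o(\varepsilon_k)$ by (A.11). $\square$

For a stationary pair $(x,y)$, write $g_\lambda(x,y)\in\mathbb R^{\mathcal S}$ for its expected normalized discounted payoff in the true game.

**Lemma 7.** *If $|x'(s,a)-x(s,a)|\le\eta\min\{x(s,a),x'(s,a)\}$ for all $s,a$, then for every stationary $y$,*
$$\|g_\lambda(x',y)-g_\lambda(x,y)\|\le2(S+1)\|r\|\eta.$$

*Proof.* Put $x^t=(1-t)x+tx'$. Define $V$ and $\mu$ as before Lemma 4, for the pair $(x^t,y)$ and the reward $r$, and put $Q=r+(1-\lambda)PV$. Differentiating the linear equation for $V$ shows that $dV/dt$ is the discounted total, under $(x^t,y)$, of the state reward
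$$\sum_{a,b}(x'-x)(s,a)\,y(s,b)\big(Q(s,a,b)-V(s)\big).$$
Here $V(s)$ may be subtracted because $(x'-x)(s,\cdot)$ sums to zero. Since $|x'-x|\le\eta x^t$ coordinatewise,
$$\Big|\lambda\frac{dV(s_0)}{dt}\Big|\le\eta\sum_{i=(s,a,b)}\mu(s_0,i)\,|Q(i)-V(s)|.$$
Now
$$Q(i)-V(s)=r(i)-\lambda V(s)+(1-\lambda)\sum_{s'}P(s'|i)\big(V(s')-V(s)\big).$$
By Lemma 4, the sum over $i$ is at most $2\|r\|+2S\|r\|$. Integrate over $t\in[0,1]$. $\square$

Let $\mathcal C=\{c':c/2\le c'\le2c\}$. For $c'\in\mathcal C$, let $p_\lambda(s,\cdot)$ be proportional to $c'(s,\cdot)\lambda^{\alpha(s,\cdot)}$. Define its guarantee by $\underline g_\lambda(s)=\min_yg_\lambda(p_\lambda,y)(s)$. This is the value of a discounted MDP for P2, so the minimum may be restricted to the finitely many pure stationary policies.

**Lemma 8.** *Uniformly in $c'\in\mathcal C$ and $\lambda,\lambda'\in(0,1/2]$,*
$$\|\underline g_\lambda-\underline g_{\lambda'}\|\le C\big|\lambda^{1/M}-\lambda'^{1/M}\big|,\qquad\|\underline g_\lambda-v\|\le C\big(\|c'-c\|+\lambda^{1/M}\big).$$

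*Proof.* Fix a pure stationary $y$, and put $z=\lambda^{1/M}$. Call a function of $(z,c')$ *regular* if it is identically zero, or is a nonnegative integer power of $z$ times a smooth positive function on $[0,2^{-1/M}]\times\mathcal C$. Sums and products of regular functions are regular.

The normalizing denominator of $p_\lambda$ is positive at $z=0$. So the coordinates of $p_\lambda$ are regular, and so are the entries of the state transition matrix $P^z$ of the pair $(p_\lambda,y)$.

By Cramer's rule, $g_\lambda(p_\lambda,y)(s)$ is a smooth function divided by
$$\det\big(\lambda I+(1-\lambda)(I-P^z)\big).$$
By the matrix-forest theorem [Cha82], this determinant is a sum over the rooted spanning forests of $\mathcal S$, with edges directed toward the roots. A forest contributes a factor $\lambda$ for each root and a factor $(1-\lambda)P^z(s,s')$ for each edge $(s,s')$. The determinant is thus $z^q$ times a smooth positive function, with $q$ independent of $c'$.

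The quotient is bounded by $\|r\|$, so the numerator vanishes to order at least $q$ at $z=0$, for every $c'$. By Taylor's formula with integral remainder, the quotient extends smoothly to $z=0$. It is therefore Lipschitz in $z$, uniformly on $\mathcal C$. Minimizing over $y$ proves the first bound. In particular, $\underline g_0=\lim_{\lambda\to0}\underline g_\lambda$ exists.

Since $\underline g_\lambda\le v_\lambda$, we have $\underline g_0\le v$. For the lower bound, the saddle inequality in (3.2) gives
$$x_\lambda(s,\cdot)^\top Q_\lambda(s,\cdot,\cdot)\,y(s,\cdot)\ge V_\lambda(s)-\lambda/2$$
for every stationary $y$. Iterating this inequality yields $g_\lambda(x_\lambda,y)\ge\lambda V_\lambda-(\lambda/2)e$.

For small $\lambda$, the policies $p_\lambda$ and $x_\lambda$ have the same support. On that support,
$$\frac{p_\lambda(s,a)}{x_\lambda(s,a)}\longrightarrow\frac{c'(s,a)}{c(s,a)\sum_{a':\,\alpha(s,a')=0}c'(s,a')}.$$
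This limit lies in $[1/4,4]$ and equals $1+O(\|c'-c\|)$. Hence Lemma 7 applies with $\eta=C\|c'-c\|+o(1)$. Letting $\lambda\to0$ gives $\underline g_0\ge v-C\|c'-c\|e$. Together with the first bound, this proves the second. $\square$

It remains to carry out the submartingale argument of [MN81] with the learned quantities.

**Proof of Theorem 2:** The order of $\varepsilon_k$ is given in (A.11). Fix a learning path on which Theorem 1(i), Lemma 6, and the law of the iterated logarithm for $\hat r_k$ hold. On this path $\|\hat v_k-v\|$, $\|\hat r_k-r\|$ and $\|\hat c-c\|$ are all $o(\varepsilon_k)$. So is $\beta(u_1)^{1/M}$.

Take $k$ large, drop it from the notation, and use Lemma 8 with $c'=\hat c$. For all $\lambda\le\beta(u_1)$,
$$\|\hat r-r\|+\|\hat v-v\|+\|\underline g_\lambda-v\|\le\varepsilon/2.\tag{A.14}$$

Fix an initial state $s_1$ and a policy of P2. Put
$$\beta_n=\beta(u_n),\qquad\delta_n=\hat r(i_n)-\hat v(s_{n+1})+\varepsilon,\qquad Y_n=\underline g_{\beta_n}(s_n)-\frac1{\ln u_n}.$$
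Then $|Y_n|\le C$ and $|u_{n+1}-u_n|\le|\delta_n|\le C$. Write $\mathbb E_n$ for expectation given the history before the actions of stage $n$. The Bellman equation of P2's discounted MDP gives
$$\mathbb E_n\Big[\underline g_{\beta_n}(s_{n+1})-\underline g_{\beta_n}(s_n)+\beta_n\big(r(i_n)-\underline g_{\beta_n}(s_{n+1})\big)\Big]\ge0.\tag{A.15}$$
By (4.8) and (A.14),
$$u_{n+1}-u_n\ge\delta_n\ge r(i_n)-\underline g_{\beta_n}(s_{n+1})+\varepsilon/2.\tag{A.16}$$

The derivative of $-1/\ln u$ is $\beta(u)$, and $|\beta'(u)|\le3\beta(u)/u$ for $\ln u\ge1$. By the first bound in Lemma 8,
$$Y_{n+1}-Y_n=\underline g_{\beta_n}(s_{n+1})-\underline g_{\beta_n}(s_n)+\beta_n(u_{n+1}-u_n)+R_n,$$
where, for large $k$,
$$|R_n|\le C\frac{\beta_n^{1/M}}{u_n}\le C\beta_nu_n^{-1/(2M)}\le C\beta_n\exp\Big(-\frac1{2M\varepsilon}\Big)\le\frac{\varepsilon\beta_n}4.$$
Combining this with (A.15) and (A.16), we obtain
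$$\mathbb E_n[Y_{n+1}-Y_n]\ge\varepsilon\beta_n/4.$$

This inequality has two consequences. First, $Y_n$ is bounded, so $\mathbb E\sum_n\beta_n\le C/\varepsilon$. The expected number of stages with $u_n=u_1$ is therefore at most $C/(\varepsilon\beta(u_1))$. Second, $\mathbb EY_n\ge Y_1$. Using (A.14) and $1/\ln u_1=\varepsilon$, we get
$$\mathbb E\,\hat v(s_n)\ge\mathbb EY_n-\varepsilon/2\ge v(s_1)-2\varepsilon\qquad\text{for all }n.$$

Finally, (4.8) implies $\delta_t\ge u_{t+1}-u_t-C\,\mathbf 1_{\{u_{t+1}=u_1\}}$. Summing and using $u_{n+1}\ge u_1$ gives $\mathbb E\sum_{t\le n}\delta_t\ge-C/(\varepsilon\beta(u_1))$. Since $r(i_t)\ge\delta_t+\hat v(s_{t+1})-3\varepsilon/2$,
$$\mathbb E\,\bar r_n\ge v(s_1)-\frac{7\varepsilon}2-\frac{C}{n\varepsilon\beta(u_1)}.$$
The last term is at most $\varepsilon/2$ once $n\ge n_0=2C/(\varepsilon^2\beta(u_1))$. This horizon depends on neither the initial state nor the policy of P2. $\square$
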